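\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\mT}{^{\mathrm T}}
\newcommand{\Ar}{A_{\mathrm r}}
\newcommand{\xri}{x_{\mathrm{r_i}}}
\newcommand{\sip}{\sigma_{\mathrm p}}
\newcommand{\eL}{e_{\mathrm L}}
\newcommand{\eH}{e_{\mathrm H}}
\newcommand{\tx}{\tilde x}
\newcommand{\tW}{\tilde W}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\head}[1]{\medskip\noindent\textit{#1}.}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Sharp Transient Performance Bounds for Adaptive Control Architectures with Frequency-Limited System Error Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case transient error of model reference adaptive control with frequency-limited system error dynamics. This architecture has a learning rate $\gamma$, a mismatch gain $\kappa$, and a filter gain $\eta$. The plant has an accessible state and a matched uncertainty that is linear in a locally Lipschitz basis function. For zero initial system error, the known bound on the distance to the ideal reference system has order $\sqrt{(1+\kappa)/\gamma}$. We first replace its gain-dependent factor by an explicit one, the smallest that is valid for all plants with a given reference decay rate. We then fix any plant, basis function, and nonzero output, and find the exact order of the peak output error over balls of commands, initial states, and initial weight errors. For zero initial system error and all gains with $\Delta\triangleq\sqrt{(1+\kappa+\eta)/((1+\eta)\gamma)}\le1$, this order is $\Delta$ if the basis function vanishes at the origin. Otherwise it is $\min\{\Delta,\gamma^{-1/2}+\kappa/\gamma\}$ for outputs of relative degree one and $\Delta^2$ for outputs of higher relative degree. The same orders hold for Lipschitz time-varying weights under a projection-based update law, provided that the weights stay a fixed distance inside the region where the projection is inactive.
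\end{abstract}

\section{Introduction}

A model reference adaptive controller makes an uncertain plant approach a reference system asymptotically. In applications one also needs to know how far apart the two can be while the controller is learning, and this question has a long history \cite{zang}. The usual answer comes from the Lyapunov function, which bounds the distance by a multiple of $\gamma^{-1/2}$, where $\gamma$ is the learning rate. Since a large learning rate produces oscillations, several architectures have been designed to tolerate one. The $\mathcal L_1$ controller \cite{cao} filters the control signal. The schemes in \cite{lavretsky,sk1} feed the system error back to the reference system with a gain $\kappa$. Yucelen, De La Torre, and Johnson \cite{ydj} feed back only the high-frequency part of this error, which they extract by a filter with gain $\eta$.

Such feedback moves the reference system away from the ideal one, and the available bounds charge for this. For zero initial system error, the main theorem of \cite{ydj} bounds the distance to the ideal reference system by a multiple of $\sqrt{(1+\kappa)/\gamma}$, regardless of $\eta$, of the basis function, and of the output of interest. Without the filter, Gibson, Annaswamy, and Lavretsky \cite{gal1,gal2} obtain bounds with the same square-root dependence, and in \cite{gal1} they use projection to remove the peaking caused by an initial error. Also without the filter, Stepanyan and Krishnakumar \cite{sk2,sk3} report bounds of order $\gamma^{-1/2}$ for the particular tuning $\kappa\propto\sqrt\gamma$. More recently, Rodrigues and Oliveira \cite{ro} prove a residual error of order $\gamma^{-1/2}$ for a projection-based output feedback scheme. They examine its tightness on linear examples in which only a disturbance estimate is adapted, and observe the orders $\gamma^{-1/2}$ and $\gamma^{-1}$ there. To our knowledge, the true dependence of the transient error on the gains has not been determined for nonlinear plants with a modified reference system, with or without the filter.

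This work determines it for the architecture of \cite{ydj}. Theorem 5.1 gives the optimal form of the main bound of \cite{ydj} under the same hypotheses. Theorem 5.2 shows that, if the basis function has a nonzero constant entry, the factor $\sqrt\kappa$ in that bound can be replaced by $\kappa/\sqrt\gamma$, globally and for every initial error. Our main result is Theorem 6.1. For zero initial system error and bounded data, it gives matching upper and lower bounds for every plant, basis function $\sip$, and nonzero output $Cx$, uniformly over all gains with
\begin{equation}\label{Delta}
\Delta\triangleq\sqrt{\frac1\gamma\Bigl(1+\frac{\kappa}{1+\eta}\Bigr)}\le1 .
\end{equation}
With $B$ denoting the input matrix, there are three cases.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
 & exact order & $\kappa=\sqrt\gamma,\ \eta=0$ & $\kappa=\eta=\sqrt\gamma$\\ \hline
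$\sip(0)=0$ & $\Delta$ & $\gamma^{-1/4}$ & $\gamma^{-1/2}$\\
$\sip(0)\ne0$, $CB\neq0$ & $\min\{\Delta,\gamma^{-1/2}+\kappa/\gamma\}$ & $\gamma^{-1/2}$ & $\gamma^{-1/2}$\\
$\sip(0)\ne0$, $CB=0$ & $\Delta^2$ & $\gamma^{-1/2}$ & $\gamma^{-1}$
\end{tabular}
\end{center}
The bound of \cite{ydj} has order $\gamma^{-1/4}$ in every entry of the last two columns. The condition $\sip(0)\neq0$ can always be arranged by appending a constant to the basis function. Theorem 7.1 extends the three orders to Lipschitz time-varying weights under projection with a margin.

It is well known that the weight of a constant basis entry acts as an integrator, and this is used for linear examples in \cite[Remark 4.3]{ydj} and \cite{ro}. We use it while all weights adapt, together with an estimate of the zero dynamics that is uniform in $\kappa$ and $\eta$.

\section{Notation}

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\fro{\cdot}$ for the Frobenius norm, and $(\cdot)^\dagger$ for the pseudoinverse. The smallest, largest, and smallest positive eigenvalues of a symmetric matrix are $\lambda_{\min}$, $\lambda_{\max}$, and $\lambda_+$. For $P>0$, we let $|x|_P\triangleq\sqrt{x\mT Px}$ and use the same symbol for the induced norm. For a signal $f$, we let $\|f\|_\infty\triangleq\sup_{t\ge0}|f(t)|$, $\|f\|_P\triangleq\sup_{t\ge0}|f(t)|_P$, and
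\[
[f]_\rho(t)\triangleq\int_0^t\exp(-\rho(t-\tau))f(\tau)\,\mathrm d\tau,\qquad\rho>0 .
\]
For locally absolutely continuous $f$, we have $[\dot f]_\rho=f-\exp(-\rho t)f(0)-\rho[f]_\rho$. Hence, in either signal norm,
\begin{equation}\label{filt}
\|[f]_\rho\|\le\|f\|/\rho,\qquad\|[\dot f]_\rho\|\le2\|f\| .
\end{equation}
The constants implied by $\lesssim$, $\gtrsim$, $\asymp$, and $\mathcal O(\cdot)$ never depend on $\gamma$, $\kappa$, or $\eta$.

\section{Preliminaries}

We work in the setting of \cite{ydj}. The plant and the command-following integrator are
\[
\dot x_{\rm p}=A_{\rm p}x_{\rm p}+B_{\rm p}\Lambda u+B_{\rm p}W_{\rm p}\mT\sip(x_{\rm p}),\qquad \dot x_{\rm c}=E_{\rm p}x_{\rm p}-c .
\]
Here $u\in\IR^m$, the pair $(A_{\rm p},B_{\rm p})$ is known and controllable, $\Lambda>0$ is diagonal and unknown, and $W_{\rm p}$ is unknown. The basis function $\sip$ is known and locally Lipschitz, and the command $c$ is bounded and piecewise continuous. The integrator may be absent. Let
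\[
x\triangleq\begin{bmatrix}x_{\rm p}\\x_{\rm c}\end{bmatrix}\in\IR^n,\quad
A\triangleq\begin{bmatrix}A_{\rm p}&0\\E_{\rm p}&0\end{bmatrix},\quad
B\triangleq\begin{bmatrix}B_{\rm p}\\0\end{bmatrix},\quad
B_{\rm r}\triangleq\begin{bmatrix}0\\-I\end{bmatrix},\quad
\sigma(x)\triangleq\begin{bmatrix}\sip(x_{\rm p})\\x\end{bmatrix}.
\]
Choose $K$ such that $\Ar\triangleq A-BK$ is Hurwitz, and let $P,R>0$ satisfy $\Ar\mT P+P\Ar+R=0$. The pair $(\Ar,B)$ is controllable. Indeed, $[A-sI,\ B]$ has full row rank for $s\ne0$ because $(A_{\rm p},B_{\rm p})$ is controllable, and for $s=0$ because $\Ar$ is invertible.

For gains $\gamma>0$ and $\kappa,\eta\ge0$, the controller is
\begin{align}
u&=-Kx-\hat W\mT\sigma(x), & \dot{\hat W}&=\gamma\sigma(x)e\mT PB,\label{ctrl}\\
\dot x_{\rm r}&=\Ar x_{\rm r}+B_{\rm r}c+\kappa(e-\eL), & \dot e_{\rm L}&=\Ar\eL+\eta(e-\eL),\label{ref}
\end{align}
where $e\triangleq x-x_{\rm r}$ is the system error and $\eL(0)=0$. The choice $\eta=0$ gives a closed-loop reference model, and $\kappa=0$ gives the standard scheme. With $W\mT\triangleq[\Lambda^{-1}W_{\rm p}\mT,\ (\Lambda^{-1}-I)K]$ and $\tW\triangleq\hat W-W$, the plant becomes
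\begin{equation}\label{plant}
\dot x=\Ar x+B_{\rm r}c+Bv,\qquad v\triangleq-\Lambda\tW\mT\sigma(x).
\end{equation}
The ideal reference system is $\dot x_{\rm r_i}=\Ar\xri+B_{\rm r}c$ with $\xri(0)=x_{\rm r}(0)$. The quantity of interest is
\[
z\triangleq x-\xri .
\]
A subscript $0$ denotes an initial value. We set
\[
\mathcal V_0\triangleq|e_0|_P^2+\gamma^{-1}\fro{\tW_0\Lambda^{1/2}}^2,\qquad
a\triangleq\tfrac12\lambda_{\min}(P^{-1/2}RP^{-1/2})\ge\frac{\lambda_{\min}(R)}{2\lambda_{\max}(P)} .
\]
The number $a$ is the reference decay rate, in the sense that $\zeta\mT P\Ar\zeta\le-a|\zeta|_P^2$ for all $\zeta$.

\head{Remark 3.1} For $\kappa,\eta>0$, \cite[Theorem 5.1]{ydj} states that $z(t)\to0$ and that every component of $z(t)$ is bounded in magnitude by
\begin{equation}\label{old}
\sqrt{\frac{\epsilon_{\mathcal V}}{\lambda_{\min}(P)}}\Biggl(1+\sqrt{\frac{\kappa\lambda_{\max}(P)}{2\xi\lambda_{\min}(R)}}\Biggr),\qquad\xi\in(0,1),
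\end{equation}
where $\epsilon_{\mathcal V}=\lambda_{\max}(P)|e_0|^2+\gamma^{-1}\fro{\tW_0\Lambda^{1/2}}^2\ge\mathcal V_0$. The factor in parentheses exceeds $1+\sqrt{\kappa/(4a)}$.

\section{Structure of the Frequency-Limited Error Dynamics}

Let $\tx\triangleq x_{\rm r}-\xri$ and $\eH\triangleq e-\eL$, so that $\dot{\tx}=\Ar\tx+\kappa\eH$. The signal $\kappa\eL-\eta\tx$ starts at zero and solves $\dot\zeta=\Ar\zeta$. Therefore $\kappa\eL=\eta\tx$, and the filter state can be eliminated:
\begin{align}
\dot e&=(\Ar-\kappa I)e+\eta\tx+Bv,\label{e}\\
\dot{\tx}&=(\Ar-\eta I)\tx+\kappa e,\qquad\tx(0)=0,\label{xt}\\
\dot{\tW}&=\gamma\sigma(x)y\mT,\qquad y\triangleq B\mT Pe.\label{W}
\end{align}
Moreover, $z=e+\tx$ and
\begin{equation}\label{split}
\dot z=\Ar z+Bv,\qquad \dot e_{\rm H}=\bigl(\Ar-(\kappa+\eta)I\bigr)\eH+Bv,\qquad e=\chi z+(1-\chi)\eH,
\end{equation}
where $\chi\triangleq\eta/(\kappa+\eta)$, with $\chi\triangleq0$ if $\kappa=\eta=0$.

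The update law sees only $y$. To recover the other errors from $y$, let $D\triangleq B(B\mT PB)^\dagger$, $\Pi\triangleq DB\mT P$, and $Q\triangleq I-\Pi$. Then $\Pi$ is the $P$-orthogonal projector onto the range of $B$, and
\begin{equation}\label{D}
\Pi e=Dy,\qquad|Dp|_P^2\le|p|^2/\lambda_+(B\mT PB),\quad p\in\IR^m .
\end{equation}
Put $N\triangleq\Ar+aI$ and $\nu\triangleq|N|_P/a$.

\head{Lemma 4.1} Let $(e,\tx)$ be a bounded solution of \eqref{e} and \eqref{xt} for any locally integrable input $v$, and let $z=e+\tx$. Then
\begin{equation}\label{L1}
|\tx(t)|_P+|Qe(t)|_P\le\exp(-at)|Qe_0|_P+(1+\nu)\Bigl(\kappa\|[\Pi e]_{a+\eta}\|_P+\nu(a+\kappa)\|[\Pi e]_{a+\kappa}\|_P\Bigr).
\end{equation}
If $e_0=0$, then also
\begin{equation}\label{L2}
\|Qz\|_P\le a\nu(1+\nu)^2\Bigl(1+\frac{\kappa}{a+\eta}\Bigr)\|[\Pi e]_a\|_P .
\end{equation}

\head{Proof} Define
\[
f_1\triangleq\kappa[\Pi e]_{a+\eta},\quad f_2\triangleq QN[\Pi e]_{a+\kappa},\quad g_1\triangleq\tx-f_1,\quad g_2\triangleq Qe-f_2 .
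\]
Using $QB=0$, $QN\Pi=Q\Ar\Pi$, $Qf_1=0$, and $Qf_2=f_2$, we obtain
\begin{align*}
\dot g_1&=(\Ar-\eta I)g_1+\kappa g_2+Nf_1+\kappa f_2,\\
\dot g_2&=Q(\Ar-\kappa I)g_2+\eta Qg_1+QNf_2 .
\end{align*}
Since $Qg_2=g_2$ and $Q$ is a $P$-orthogonal projector, for almost all $t$,
\begin{align*}
\tfrac{\mathrm d}{\mathrm dt}|g_1|_P&\le-(a+\eta)|g_1|_P+\kappa|g_2|_P+a\nu|f_1|_P+\kappa|f_2|_P,\\
\tfrac{\mathrm d}{\mathrm dt}|g_2|_P&\le-(a+\kappa)|g_2|_P+\eta|g_1|_P+a\nu|f_2|_P .
\end{align*}
When these inequalities are added, the terms $\eta|g_1|_P$ and $\kappa|g_2|_P$ cancel. Hence
\[
|g_1(t)|_P+|g_2(t)|_P\le\exp(-at)|Qe_0|_P+\nu\|f_1\|_P+(\nu+\kappa/a)\|f_2\|_P .
\]
Now add $\|f_1\|_P+\|f_2\|_P$. Since $\|f_2\|_P\le a\nu\|[\Pi e]_{a+\kappa}\|_P$ and $a(1+\nu)+\kappa\le(1+\nu)(a+\kappa)$, this gives \eqref{L1}.

Next, let $e_0=0$. Then $([e]_a,[\tx]_a)$ solves \eqref{e} and \eqref{xt} with input $[v]_a$ and zero initial state. Applying \eqref{L1} to this solution and using the first inequality in \eqref{filt} yields
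\[
\|[z]_a\|_P\le\Bigl(1+(1+\nu)\Bigl(\frac{\kappa}{a+\eta}+\nu\Bigr)\Bigr)\|[\Pi e]_a\|_P\le(1+\nu)^2\Bigl(1+\frac{\kappa}{a+\eta}\Bigr)\|[\Pi e]_a\|_P .
\]
Finally, $Q\dot z=-aQz+QNz$ and $z(0)=0$, so $Qz=QN[z]_a$. This proves \eqref{L2}.\done

\section{Transient and Steady-State Performance Guarantees}

The results of this section are global. They hold for all initial conditions and commands, and their constants do not depend on the growth of the basis function. Define
\begin{equation}\label{mu}
\mu\triangleq\sqrt{1+\frac{\kappa^2}{\bigl(\sqrt{(a+\kappa)(a+\eta)}+\sqrt{a(a+\kappa+\eta)}\bigr)^2}}\, .
\end{equation}

\head{Theorem 5.1} Consider the plant of Section 3 with the controller \eqref{ctrl} and \eqref{ref}. For all $\gamma>0$ and $\kappa,\eta\ge0$, the solution exists for all $t\ge0$ and is bounded, $z(t)\to0$, and
\begin{equation}\label{T1}
\|z\|_P\le\mu\sqrt{\mathcal V_0},\qquad |e(t)|_P^2+\gamma^{-1}\fro{\tW(t)\Lambda^{1/2}}^2\le\mathcal V_0 .
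\end{equation}

\head{Proof} For $\kappa>0$ and $b\in(0,a]$, let
\[
X\triangleq\sqrt{(b+\kappa)(b+\eta)},\qquad Y\triangleq\sqrt{b(b+\kappa+\eta)},\qquad q_b\triangleq(X+Y)^2/\kappa^2 .
\]
Since $X^2-Y^2=\kappa\eta$, we have $\eta+\kappa q_b=2X\sqrt{q_b}$. Since $X^2\ge\kappa(b+\eta)$ and $Y^2\ge\kappa b$, we also have
\begin{equation}\label{q}
1/q_b\le\kappa/\bigl(\sqrt b+\sqrt{b+\eta}\bigr)^2 .
\end{equation}
Consider
\[
\mathcal V_b\triangleq|e|_P^2+q_b|\tx|_P^2+\gamma^{-1}\fro{\tW\Lambda^{1/2}}^2,
\]
whose initial value is $\mathcal V_0$. If $\kappa=0$, then $\tx\equiv0$; in this case we omit all terms containing $\tx$ and read $1/q_b$ as zero. The derivative of the weight term is $-2y\mT v$, which cancels the input term of $|e|_P^2$. Therefore
\begin{align}
\dot{\mathcal V}_b&\le-2(a+\kappa)|e|_P^2-2q_b(a+\eta)|\tx|_P^2+2(\eta+\kappa q_b)e\mT P\tx\nonumber\\
&=-2(a-b)\bigl(|e|_P^2+q_b|\tx|_P^2\bigr)-2\bigl|\sqrt{b+\kappa}\,e-\sqrt{q_b(b+\eta)}\,\tx\bigr|_P^2,\label{dV}
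\end{align}
with equality if $R=2aP$. Thus $\mathcal V_b\le\mathcal V_0$. It follows that $e$, $\tx$, and $\tW$ are bounded, and so are $x=\xri+e+\tx$ and $\eL$. This excludes finite escape. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
|z|_P^2\le(1+1/q_b)\bigl(|e|_P^2+q_b|\tx|_P^2\bigr),
\end{equation}
and $b=a$ gives \eqref{T1}. For $b=a/2$, \eqref{dV} shows that $e$ and $\tx$ are square integrable. Their derivatives are bounded, so both tend to zero by Barbalat's lemma \cite[Lemma 8.2]{khalil}.\done

\head{Remark 5.1} By \eqref{q}, $\mu^2\le1+\kappa/(\sqrt a+\sqrt{a+\eta})^2\le1+\kappa/(4a)$. Thus \eqref{T1} is always stronger than \eqref{old}, and $\mu$ stays bounded when $\eta$ grows in proportion to $\kappa$. After the filter state is eliminated, the Lyapunov function of \cite{ydj} has the form $\mathcal V_b$ with a different coefficient of $|\tx|_P^2$. The next result shows that our coefficient is optimal. Its proof follows the idea of the required supply of a dissipative system \cite{willems}: we steer the errors along a path on which almost nothing is dissipated.

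\head{Proposition 5.1} Let $a,\gamma,\kappa>0$, $\eta\ge0$, and $\mu'<\mu$. There are a scalar plant with reference decay rate $a$ and a Lipschitz basis function such that the solution with $x_0=e_0=0$ and $\hat W_0=0$ satisfies $\|z\|_P>\mu'\sqrt{\mathcal V_0}$.

\head{Proof} Take no integrator, $A_{\rm p}=-a$, $B_{\rm p}=\Lambda=P=1$, $K=0$, and $R=2a$, so that $x=z$ and $y=e$. Let $q\triangleq q_a$, $\beta\triangleq\sqrt{q(a+\eta)/(a+\kappa)}$, and $\alpha\triangleq\kappa\beta-a-\eta$. From $\kappa^2q>(a+\kappa)(a+\eta)$ we get $\alpha>0$ and $q>\beta$.

We first construct a solution of \eqref{e} and \eqref{xt} on $[0,T]$. With $E(t)\triangleq\exp(\alpha(t-T))$, set
\[
e(t)\triangleq\beta\bigl(E(t)-E(0)\bigr)+(q-\beta)\bigl(\exp(T(t-T))-\exp(-T^2)\bigr),
\]
and let $\tx\triangleq\kappa[e]_{a+\eta}$, $z\triangleq e+\tx$, and $v\triangleq\dot z+az$. Then \eqref{e} and \eqref{xt} hold and $e(0)=0$. Since $\dot e>0$ and $\dot{\tx}=\kappa[\dot e]_{a+\eta}\ge0$, we have $\dot z>0$ and $v>0$. Hence $J(t)\triangleq2\int_0^tev\,\mathrm d\tau$ is increasing. The computation in \eqref{dV} gives
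\[
J(T)=e(T)^2+q\tx(T)^2+2(a+\kappa)\int_0^T(e-\beta\tx)^2\,\mathrm d\tau .
\]
As $T\to\infty$, we have $e(T)\to q$, and the $\mathcal L_2(0,T)$ norm of $e-\beta E$ tends to zero. The difference $h\triangleq\tx-E$ solves $\dot h=-(a+\eta)h+\kappa(e-\beta E)$ with $h(0)=-E(0)$, so it tends to zero both uniformly and in $\mathcal L_2(0,T)$. Consequently,
\[
z(T)^2/J(T)\to(q+1)^2/(q^2+q)=\mu^2 .
\]
Fix $T$ and $J_*>J(T)$ such that $z(T)>\mu'\sqrt{J_*}$.

It remains to realize a multiple of this solution in closed loop. For $\varepsilon>0$, let
\[
\tW_2\triangleq\gamma\varepsilon^2\int_0^tze\,\mathrm d\tau,\qquad\tW_1\triangleq-\sqrt{\gamma\varepsilon^2(J_*-J)-\tW_2^2}\, .
\]
For small $\varepsilon$, the radicand is positive on $[0,T]$. Since $\dot z>0$, the equation
\[
\tW_1(t)\sip(\varepsilon z(t))+\tW_2(t)\varepsilon z(t)=-\varepsilon v(t)
\]
defines a smooth function $\sip$ on $[0,\varepsilon z(T)]$, which we extend to $\IR$ by its endpoint values. Differentiating $\tW_1^2$ gives $\dot{\tW}_1=\gamma\sip(\varepsilon z)\varepsilon e$, and by definition $\dot{\tW}_2=\gamma(\varepsilon z)(\varepsilon e)$. Thus $(\varepsilon e,\varepsilon\tx,\tW)$ is the closed-loop solution for $W_{\rm p}=-\tW_1(0)$ and $\hat W_0=0$. It has $\mathcal V_0=\varepsilon^2J_*$ and reaches the error $\varepsilon z(T)>\mu'\sqrt{\mathcal V_0}$.\done

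A bound of smaller order therefore needs information about the basis function. A constant entry is enough.

\head{Theorem 5.2} In the setting of Theorem 5.1, suppose that a constant vector $\psi$ satisfies $\psi\mT\sigma(x)=1$ for all $x$. Let
\[
\omega\triangleq|\psi|^{-1}\sqrt{\gamma\lambda_{\min}(\Lambda)\lambda_+(B\mT PB)}\, .
\]
Then, for all $t\ge0$,
\begin{equation}\label{T2a}
|z(t)|_P\le\exp(-at)|e_0|_P+(1+\nu)\Bigl(1+\nu+\frac{2\kappa}{\omega}\Bigr)\sqrt{\mathcal V_0}\, .
\end{equation}
If $e_0=0$, then also
\begin{equation}\label{T2b}
\|Qz\|_P\le2a\nu(1+\nu)^2\Bigl(1+\frac{\kappa}{a+\eta}\Bigr)\frac{\sqrt{\mathcal V_0}}{\omega}\, .
\end{equation}

\head{Proof} By \eqref{W}, $\gamma y=\frac{\mathrm d}{\mathrm dt}(\tW\mT\psi)$, and by \eqref{T1}, $|\tW\mT\psi|^2\le|\psi|^2\gamma\mathcal V_0/\lambda_{\min}(\Lambda)$. Hence \eqref{filt} and \eqref{D} give
\[
\|[\Pi e]_\rho\|_P\le2\sqrt{\mathcal V_0}/\omega,\qquad\rho>0 .
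\]
Substituting this in \eqref{L2} proves \eqref{T2b}. For \eqref{T2a}, write $|z|_P\le|\Pi e|_P+|\tx|_P+|Qe|_P$ and apply \eqref{L1}, using the last display for $\rho=a+\eta$ together with $(a+\kappa)\|[\Pi e]_{a+\kappa}\|_P\le\|\Pi e\|_P\le\sqrt{\mathcal V_0}$.\done

\head{Remark 5.2} The hypothesis holds with $|\psi|=1$ whenever $\sip$ has the entry $1$. Such an entry can be appended to any basis function, with zero true weight and zero initial estimate, and this changes neither the plant nor $\mathcal V_0$. For $e_0=0$, the term $\sqrt{\kappa/\gamma}$ of \eqref{old} then becomes $\kappa/\gamma$ in \eqref{T2a}.

\section{Exact Order of the Worst-Case Transient}

Proposition 5.1 chooses the basis function to suit the gains. We now fix the plant, the basis function, $K$, $R$, a matrix $C\ne0$ with $n$ columns, and radii $r,w>0$. Define
\[
\mathcal E(\gamma,\kappa,\eta)\triangleq\sup\bigl\{\|Cz\|_\infty:\ e_0=0,\ |x_0|\le r,\ \|c\|_\infty\le r,\ \fro{\tW_0}\le w\bigr\}.
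\]
The choice $C=I$ measures the whole state. The condition $CB=0$ holds for the integrator state and for every output of relative degree at least two.

\head{Theorem 6.1} Consider the plant of Section 3 with the controller \eqref{ctrl} and \eqref{ref}. For all $\gamma>0$ and $\kappa,\eta\ge0$ that satisfy \eqref{Delta},
\begin{equation}\label{main}
\mathcal E(\gamma,\kappa,\eta)\asymp
\begin{cases}
\Delta,&\sip(0)=0,\\
\min\{\Delta,\ \gamma^{-1/2}+\kappa/\gamma\},&\sip(0)\ne0,\ CB\ne0,\\
\Delta^2,&\sip(0)\ne0,\ CB=0 .
\end{cases}
\end{equation}
The implied constants are positive and depend only on the fixed data above.

\head{Proof} Note that \eqref{Delta} implies $\gamma\ge1$. Write $\delta\triangleq\fro{\tW_0}\le w$. By Theorem 5.1 and \eqref{q},
\begin{equation}\label{apriori}
\fro{\tW(t)}\lesssim\delta,\qquad\|e\|_\infty\lesssim\delta\gamma^{-1/2},\qquad\|z\|_\infty\lesssim\delta\Delta,
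\end{equation}
with constants independent of $\delta$. Hence $x$ stays in a ball that does not depend on the gains, and $\sigma$ is bounded and Lipschitz on this ball. By \eqref{plant}, $|v|\lesssim\delta$ and $|\dot x|\lesssim1$.

\smallskip
\emph{Upper bounds.} The bound $\mathcal E\lesssim\Delta$ is contained in \eqref{apriori}. Suppose that $\sip(0)\neq0$. Since $\sigma(x)$ contains $x$, it then vanishes nowhere, and $\sigma/|\sigma|^2$ is bounded and Lipschitz on the ball. Thus $\psi(t)\triangleq\sigma(x(t))/|\sigma(x(t))|^2$ is absolutely continuous, with $|\psi|\lesssim1$ and $|\dot\psi|\lesssim|\dot x|$ almost everywhere. By \eqref{W},
\begin{equation}\label{ibp}
\gamma y=\tfrac{\mathrm d}{\mathrm dt}(\tW\mT\psi)-\tW\mT\dot\psi .
\end{equation}
It follows from \eqref{filt} and \eqref{D} that
\begin{equation}\label{avg}
\|[\Pi e]_\rho\|_P\lesssim1/\gamma\quad\text{uniformly in }\rho\ge a .
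\end{equation}
Now \eqref{L1} gives $\|z\|_P\lesssim\|e\|_P+(1+\kappa)/\gamma\lesssim\gamma^{-1/2}+\kappa/\gamma$. If $CB=0$, then $Cz=CQz$, and \eqref{L2} gives $\|Cz\|_\infty\lesssim\Delta^2$.

\smallskip
\emph{Lower bound for $\sip(0)=0$.} By controllability, there is a least $j\ge0$ with $C\Ar^jB\ne0$. Fix a unit vector $\zeta$ with $C\Ar^jB\Lambda\zeta\ne0$, and fix any $\delta\in(0,w]$. Take
\[
c\equiv0,\qquad|x_0|=r\Delta,\qquad\tW_0=-\delta\,\sigma(x_0)\zeta\mT/|\sigma(x_0)| .
\]
Since $\sigma(0)=0$, we have $|\sigma(x)|+|v|+|\dot x|\lesssim|x|$. By Gronwall's inequality, on $[0,1]$,
\[
|\sigma(x(t))|+|v(t)|\lesssim\Delta,\qquad|x(t)-x_0|\lesssim\Delta t .
\]
On the same interval, \eqref{split} gives $|z|\lesssim\Delta$ and $|\eH|\lesssim\Delta/(1+\kappa+\eta)$. Because $\chi\le(1+\eta)/(1+\kappa+\eta)=1/(\gamma\Delta^2)$, we obtain $|y|\lesssim1/(\gamma\Delta)$. Then \eqref{W} gives $\fro{\dot{\tW}}\lesssim1$, and hence $|v(t)-v(0)|\lesssim\Delta t$. Since $C\exp(\Ar t)B=C\Ar^jBt^j/j!+\mathcal O(t^{j+1})$, it follows that
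\[
Cz(t)=\frac{t^{j+1}}{(j+1)!}\,C\Ar^jBv(0)+\mathcal O(\Delta t^{j+2}),\qquad t\in[0,1].
\]
Here $v(0)=\delta|\sigma(x_0)|\Lambda\zeta$ and $|\sigma(x_0)|\ge r\Delta$. A small $t>0$, chosen independently of the gains, therefore gives $|Cz(t)|\gtrsim\Delta$.

\smallskip
\emph{Lower bounds for $\sip(0)\ne0$.} We claim that, uniformly in $s\ge1$,
\begin{equation}\label{claim}
\mathcal E\gtrsim\frac{|C(sI-\Ar)^{-1}B|}{1+\Gamma(s)},\qquad\Gamma(s)\triangleq\frac{\gamma(s+\eta)}{s^2(s+\kappa+\eta)} .
\end{equation}
Assume that the numerator is nonzero. Put $\sigma_0\triangleq\sigma(0)$ and
\begin{align*}
G&\triangleq B\mT P\Bigl(\chi(sI-\Ar)^{-1}+(1-\chi)\bigl((s+\kappa+\eta)I-\Ar\bigr)^{-1}\Bigr)B,\\
M&\triangleq(\gamma/s)G+|\sigma_0|^{-2}\Lambda^{-1}.
\end{align*}
For $\rho>0$, the inequality $\zeta\mT P(\rho I-\Ar)\zeta\ge\rho|\zeta|_P^2$ shows that $|(\rho I-\Ar)^{-1}|_P\le1/\rho$ and that $P(\rho I-\Ar)^{-1}$ has a positive-definite symmetric part. Thus $M$ has a positive-definite symmetric part and is invertible. Since $\chi\le(s+\eta)/(s+\kappa+\eta)$, we also have $|M|\lesssim1+\Gamma(s)$.

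Choose a unit vector $\zeta$ such that $h\mT\triangleq\zeta\mT C(sI-\Ar)^{-1}B$ satisfies $|h|=|C(sI-\Ar)^{-1}B|$. Let $p$ solve $M\mT p=h$, so that $|p|\ge|h|/|M|$. For $\delta\in(0,w]$, take
\[
c\equiv0,\qquad x_0=0,\qquad\tW_0=-\delta\,\sigma_0p\mT/(|\sigma_0||p|).
\]
Then $x=z$, so \eqref{apriori} and \eqref{plant} give $|x|+|v|+|\dot x|\lesssim\delta$ for all $t\ge0$. Consequently,
\[
\tW\mT\dot\psi=\mathcal O(\delta^2),\qquad\tW\mT\psi=-|\sigma|^{-2}\Lambda^{-1}v=-|\sigma_0|^{-2}\Lambda^{-1}v+\mathcal O(\delta^2),
\]
with constants independent of $t$, $s$, and $\delta$.

For a bounded signal $f$, let $\bar f\triangleq s\int_0^\infty\exp(-st)f(t)\,\mathrm dt$, and note that $|\bar f|\le\|f\|_\infty$. By \eqref{split}, $\bar z=(sI-\Ar)^{-1}B\bar v$ and $\bar y=G\bar v$. Applying this average to \eqref{ibp}, integrating by parts, and dividing by $s\ge1$, we find
\[
M\bar v=-\tW_0\mT\psi(0)+\mathcal O(\delta^2)=\frac{\delta}{|\sigma_0|}\frac{p}{|p|}+\mathcal O(\delta^2).
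\]
Therefore
\[
\|Cz\|_\infty\ge\zeta\mT C\bar z=h\mT\bar v=p\mT M\bar v=|p|\bigl(\delta/|\sigma_0|+\mathcal O(\delta^2)\bigr).
\]
Any sufficiently small $\delta$, fixed independently of $s$ and the gains, now proves \eqref{claim}.

By controllability, $C(sI-\Ar)^{-1}B$ is nonzero at some fixed $s\ge1$. At this point $\Gamma(s)\le\Delta^{-2}$, so \eqref{claim} gives $\mathcal E\gtrsim\Delta^2$. This settles the case $CB=0$.

If $CB\ne0$, fix $s_0\ge1$ such that $|C(sI-\Ar)^{-1}B|\ge|CB|/(2s)$ for $s\ge s_0$. Let $T\triangleq\min\{\Delta,\gamma^{-1/2}+\kappa/\gamma\}\le1$ and $s\triangleq s_0/T$. From
\[
\gamma T^2\le\sqrt\gamma\,T+\kappa T\le\tfrac12(\gamma T^2+1)+\kappa T
\]
we get $\gamma T^2\le1+2\kappa T$. Hence
\[
\Gamma(s)\le\frac{\gamma}{s(s+\kappa)}+\frac{\gamma\eta}{s^2(1+\kappa+\eta)}\le\frac{\gamma T^2}{1+\kappa T}+\frac{T^2}{\Delta^2}\le3,
\]
and \eqref{claim} gives $\mathcal E\gtrsim T$.\done

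\head{Remark 6.1} If $\sip(0)\ne0$, the state error has the order $\gamma^{-1/2}$ of the standard scheme for all $\kappa\le\sqrt\gamma$ and all $\eta$, within the range \eqref{Delta}. At $\kappa=\sqrt\gamma$ and $\eta=0$, this agrees with the order reported in \cite{sk2,sk3}. The first line of \eqref{main} shows that, at this tuning, a uniform bound of that order fails for every basis function with $\sip(0)=0$. For the standard scheme itself, the classical order $\gamma^{-1/2}$ is exact except when $\sip(0)\ne0$ and $CB=0$, where the exact order is $\gamma^{-1}$.

\head{Remark 6.2} The theorem also measures the benefit of the filter. Let $\sip(0)\neq0$ and $CB=0$. With $\eta=0$, the worst-case output error has order $(1+\kappa)/\gamma$. With $\kappa\lesssim1+\eta$, it has order $1/\gamma$. This comparison concerns the tracking error only. We make no claim about measurement noise or delay margins, which limit the choice of $\eta$ in \cite{ydj}.

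\section{Extensions to Time-Varying Uncertainties}

We now let $W_{\rm p}$, and hence $W$, depend on time. As in \cite[Section 7]{ydj}, the update law uses the projection operator of \cite{pomet}. For radii $0<\theta_0<\theta_1$, the $i$th column of the estimate obeys
\begin{equation}\label{proj}
\dot{\hat W}_i=\gamma\sigma y_i-\Xi_i,\qquad
\Xi_i\triangleq\gamma\,\frac{(|\hat W_i|^2-\theta_0^2)_+}{\theta_1^2-\theta_0^2}\,\frac{(\hat W_i\mT\sigma y_i)_+}{|\hat W_i|^2}\,\hat W_i,
\end{equation}
where $(\cdot)_+$ is the positive part and $\Xi_i=0$ for $|\hat W_i|\le\theta_0$. The ball $|\hat W_i|\le\theta_1$ is invariant.

Fix a margin $\delta_0>0$ and a rate $d\ge0$. We call $W_{\rm p}(\cdot)$ admissible if $W$ is Lipschitz in time, $\fro{\dot W}\le d$ almost everywhere, and $|W_i(t)|\le\theta_0-\delta_0$ for all $i$ and $t$. We assume that an admissible weight exists. Let $\mathcal E_{\rm tv}$ be the supremum of $\|Cz\|_\infty$ over admissible weights, $e_0=0$, $|x_0|\le r$, $\|c\|_\infty\le r$, and $|\hat W_i(0)|\le\theta_1$.

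\head{Theorem 7.1} Replace the update law in \eqref{ctrl} by \eqref{proj}. For all gains that satisfy \eqref{Delta}, the three estimates in \eqref{main} hold for $\mathcal E_{\rm tv}$. The implied constants may also depend on $\theta_0$, $\theta_1$, $\delta_0$, and $d$.

\head{Proof} Equations \eqref{e} and \eqref{xt} are unchanged, and $\hat W$ and $\tW$ are bounded independently of the gains. If $\Xi_i\ne0$, then $\Xi_i$ is a positive multiple of $\hat W_i$ and $|\hat W_i|>\theta_0$. Hence, in all cases,
\[
\tW_i\mT\Xi_i\ge(|\hat W_i|-|W_i|)\,|\Xi_i|\ge\delta_0|\Xi_i| .
\]
Let $\mathcal V\triangleq\mathcal V_{a/2}$ and $\Xi\triangleq[\Xi_1,\ldots,\Xi_m]$. The derivative \eqref{dV} acquires the additional term $-2\gamma^{-1}\sum_i\Lambda_{ii}\tW_i\mT(\Xi_i+\dot W_i)$. Thus, for a constant $k$ independent of the gains,
\[
\dot{\mathcal V}\le-a\mathcal V+\gamma^{-1}\bigl(k-2\delta_0\lambda_{\min}(\Lambda)\fro{\Xi}\bigr).
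\]
Since $\mathcal V(0)\lesssim1/\gamma$, integration gives
\begin{equation}\label{tv}
\gamma\mathcal V(t)+2\delta_0\lambda_{\min}(\Lambda)\bigl[\fro{\Xi}\bigr]_a(t)\lesssim1 .
\end{equation}
By \eqref{q} and \eqref{CS}, the solution is global, $\|e\|_\infty\lesssim\gamma^{-1/2}$, and $\|z\|_\infty\lesssim\Delta$. In particular, $x$ and $\dot x$ are bounded independently of the gains. If $\sip(0)\ne0$, then \eqref{ibp} is replaced by
\[
\gamma y=\tfrac{\mathrm d}{\mathrm dt}(\hat W\mT\psi)-\hat W\mT\dot\psi+\Xi\mT\psi .
\]
Since $[\fro{\Xi}]_\rho\le[\fro{\Xi}]_a$ for $\rho\ge a$, \eqref{filt} and \eqref{tv} show that \eqref{avg} still holds. The upper bounds follow from Lemma 4.1 as before.

For the lower bounds, freeze an admissible weight at its initial value and use the solutions from the proof of Theorem 6.1. Choose $\delta$ so small that \eqref{apriori} gives $\fro{\tW(t)}\le\delta_0$ for all $t$. Then $|\hat W_i|\le\theta_0$, the projection never acts, and these solutions also satisfy \eqref{proj}.\done

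\head{Remark 7.1} The bound in \cite[Theorem 7.1]{ydj} has order at least $\sqrt{(1+\kappa)/\gamma}$. The margin $\delta_0$ is an additional assumption here, and it can be met by enlarging the projection radii. When $\sip$ has a nonzero constant entry, bounded Lipschitz matched disturbances can be included in the weight.

\section{Illustrative Example}

Consider the wing rock design of \cite[Section 8]{ydj}, whose state consists of the roll angle, the roll rate, and the integrator state. With $R=I$,
\[
\Ar=\begin{bmatrix}0&1&0\\-2&-2&-1\\1&0&0\end{bmatrix},\qquad
B=\begin{bmatrix}0\\1\\0\end{bmatrix},\qquad
P=\frac16\begin{bmatrix}21&7&11\\7&5&3\\11&3&13\end{bmatrix},
\]
so that $\lambda_{\max}(P)\approx5.14$ and $a\approx0.0972$. For constant weights and the gains $\kappa=100$ and $\eta=5$ used there, the factor in parentheses in \eqref{old} exceeds $17$, whereas $\mu\approx4.0$.

The basis function of this design has the entry $1$, and the roll angle satisfies $CB=0$. Its worst-case error therefore has order $\Delta^2$. For the tunings $(\gamma,\kappa,\eta)=(500,100,5)$, $(2000,100,0)$, and $(500,100,0)$, the values of $\Delta^2$ are about $0.035$, $0.05$, and $0.20$. The simulations in \cite{ydj} show satisfactory command following for the first two tunings and not for the third, in agreement with this ranking. The comparison is only indicative, because those simulations include measurement noise and the constants in \eqref{main} have not been evaluated.

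\section{Conclusion}

We obtained the optimal gain-dependent factor in the transient bound for adaptive control with frequency-limited system error dynamics. For zero initial system error, bounded data, and gains satisfying \eqref{Delta}, we also found the exact order of the worst-case error for every plant, basis function, and nonzero output. This order is decided by whether the basis function vanishes at the origin and whether the output has relative degree one. It persists for Lipschitz time-varying weights under projection with a margin. For a nonzero initial system error, Theorems 5.1 and 5.2 give upper bounds, but we have not determined the exact order for a fixed basis function.

\begin{thebibliography}{99}\small

\bibitem{ydj} T. Yucelen, G. De La Torre, and E. N. Johnson, ``Improving transient performance of adaptive control architectures using frequency-limited system error dynamics,'' \emph{Int. J. Control}, vol. 87, no. 11, pp. 2383--2397, 2014. Numbering refers to arXiv:1309.6693.

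\bibitem{zang} Z. Zang and R. R. Bitmead, ``Transient bounds for adaptive control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 39, no. 1, pp. 171--175, 1994.

\bibitem{cao} C. Cao and N. Hovakimyan, ``Design and analysis of a novel $\mathcal L_1$ adaptive control architecture with guaranteed transient performance,'' arXiv:math/0608320, 2006.

\bibitem{lavretsky} E. Lavretsky, ``Reference dynamics modification in adaptive controllers for improved transient performance,'' \emph{AIAA Guidance, Navigation, and Control Conf.}, 2011.

\bibitem{sk1} V. Stepanyan and K. Krishnakumar, ``MRAC revisited: Guaranteed performance with reference model modification,'' \emph{American Control Conf.}, 2010.

\bibitem{gal1} T. E. Gibson, A. M. Annaswamy, and E. Lavretsky, ``On adaptive control with closed-loop reference models: Transients, oscillations, and peaking,'' arXiv:1304.7278, 2013.

\bibitem{gal2} T. E. Gibson, A. M. Annaswamy, and E. Lavretsky, ``Adaptive systems with closed-loop reference models: Stability, robustness and transient performance,'' arXiv:1201.4897, 2012.

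\bibitem{sk2} V. Stepanyan and K. Krishnakumar, ``Input and output performance of M-MRAC in the presence of bounded disturbances,'' NASA Technical Reports Server, no. 20110015524.

\bibitem{sk3} V. Stepanyan and K. Krishnakumar, ``Indirect M-MRAC for systems with time varying parameters and bounded disturbances,'' NASA Technical Reports Server, no. 20120016712.

\bibitem{ro} V. H. P. Rodrigues and T. R. Oliveira, ``Disturbance attenuation in output-feedback binary model reference adaptive control of arbitrary relative degree,'' arXiv:2612.00630, 2026.

\bibitem{khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\bibitem{willems} J. C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Arch. Rational Mech. Anal.}, vol. 45, pp. 321--351, 1972.

\bibitem{pomet} J.-B. Pomet and L. Praly, ``Adaptive nonlinear regulation: Estimation from the Lyapunov equation,'' \emph{IEEE Trans. Autom. Control}, vol. 37, no. 6, pp. 729--740, 1992.

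\end{thebibliography}

\end{document}
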